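# A Short Proof of the Regret Bounds for Optimistic Planning with Learned Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimistic planning controls a Markov decision process by growing a lookahead tree from the current state. Buşoniu, Daniels and Babuška bounded its simple regret when the leaves are evaluated by a learned function that need not be an upper bound. We derive their theorem from a single elementary inequality. The optimal values, the learned b-values and the final lower bounds all satisfy the same recursion on the tree, so the rewards cancel when two of them are subtracted. The regret is exactly a sum of three such differences, and each is bounded by inspecting a leaf. The argument needs no bounds on action sequences and no monotonicity across iterations. With averages over next states, it also proves the stochastic theorem, whose proof was omitted from the original paper.

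*Keywords:* Markov decision processes, optimistic planning, simple regret, Bellman equation, near-optimality analysis.

## 1. Introduction

Markov decision processes (MDPs) describe optimal control problems with nonlinear and possibly random dynamics [1]. Optimistic planning selects each action by building a tree of future states, always growing it in the direction that currently looks best. Two algorithms of this kind are OPD for deterministic systems [2] and OPMDP for systems with finitely many outcomes per action [3].

We consider the variants OPD⁺ and OPMDP⁺ of Buşoniu, Daniels and Babuška [4], in which a learned function $\hat V$ evaluates the leaves. Their main result, Theorem 1, bounds the regret of OPD⁺ by the error of $\hat V$ plus the discounted learned value of any expanded node. Their Theorem 2 is the stochastic counterpart.

The proof of Theorem 1 in [4] ends with a short chain of inequalities. That chain rests on translating the recursive algorithm into an optimization over action sequences, and on several separate facts about those sequences. For Theorem 2, the authors describe the proof as technical and leave it out. Here we work directly with the recursion that the algorithm computes. One lemma, proved by a subtraction, replaces both the translation and the supporting facts.

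The inequality in this lemma is classical: it is a step in the usual proof that the Bellman operator is a contraction [1]. Its closest uses in planning concern partially observable problems. Smith and Simmons [5] bound the gap between upper and lower values at a node by the discounted gaps at its children, following the action with the largest upper value. Ross, Pineau and Chaib-draa [6] bound the error at the root of a search tree by weighted errors at its leaves. Leurent and Maillard [7] treat optimistic planning through Bellman operators on trees and graphs. These analyses rely on valid bounds, while additive guarantees for heuristics with bounded error go back to Harris [8]. The two theorems below are due to [4]. Our contribution is to arrange their proofs so that the classical inequality does all the work.

Section 2 defines the problem and the algorithms. Section 3 proves the deterministic theorem, compares the proof with earlier ones, and then treats the stochastic case. Section 4 concludes.

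## 2. Background

### 2.1. Problem Setting

The MDP has states $x\in X$, a finite action set $U$, and a discount factor $\gamma\in(0,1)$. Action $u$ in state $x$ leads to one of finitely many states $x'$, with probability $f(x,u,x')$ and reward $\rho(x,u,x')\in[0,1]$. The only outside fact we use is that the optimal values satisfy $0\le V^*\le \frac1{1-\gamma}$ and the Bellman equation [1]:

$$V^*(x)=\max_u Q^*(x,u),\qquad Q^*(x,u)=\sum_{x'}f(x,u,x')\,[\rho(x,u,x')+\gamma V^*(x')]. \tag{1}$$

A planner that returns $u_0$ in state $x_0$ has simple regret

$$\mathcal R(x_0)=V^*(x_0)-Q^*(x_0,u_0).$$

The planner receives a budget of $n\ge1$ expansions and a function $\hat V:X\to[0,\frac1{1-\gamma}]$, which stays fixed while it plans. We take any $\varepsilon\ge0$ such that

$$V^*(x)-\hat V(x)\le\varepsilon\quad\text{for all states }x\text{ on the planning tree.} \tag{2}$$

This is one half of the assumption $|\hat V-V^*|\le\varepsilon$ made in [4].

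### 2.2. Planning for Deterministic Systems

Each node $z$ of the tree has a state $x(z)$ and a depth $d(z)$. We abbreviate $V^*(x(z))$ and $\hat V(x(z))$ to $V^*(z)$ and $\hat V(z)$. The initial tree $\mathcal T_0$ consists of the root $z_0$, with state $x_0$ and depth $0$. Expanding a leaf $z$ adds its full set of children $\mathcal C(z)$, one per action. The reward on the arc into a child $z'$ is $r(z')$.

Call $F$ a *Bellman function* on a tree if, at every inner node,

$$F(z)=\max_{z'\in\mathcal C(z)}[r(z')+\gamma F(z')]. \tag{3}$$

Such a function is determined by its leaf values. An *$F$-descent* is a path that repeatedly moves to a child attaining this maximum, until it is at a leaf. Ties may be broken arbitrarily throughout the paper.

The algorithm OPD⁺ of [4] runs as follows.

1. For $i=1,\dots,n$, compute the Bellman function $\hat b$ on $\mathcal T_{i-1}$ with leaf values $\hat V$. Follow a $\hat b$-descent from the root and expand the leaf reached, obtaining $\mathcal T_i$.
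2. Compute the Bellman function $l$ on $\mathcal T_n$ with leaf values $0$. Return an action $u_0$ that attains the maximum for $l$ at the root.

The symbol $l$ always denotes these final values. Since rewards are nonnegative, $l\ge0$.

### 2.3. Planning for Stochastic MDPs

An expansion now adds, for every action $u$, a set $\mathcal C(z,u)$ with one child $z'$ per possible outcome. This child has transition probability $p(z')$ and reward $r(z')$. Bellman functions are defined by

$$F(z)=\max_u\sum_{z'\in\mathcal C(z,u)}p(z')\,[r(z')+\gamma F(z')]. \tag{4}$$

A *tree policy* from a node $y$ is a finite subtree $h$ rooted at $y$, in which each inner node $z$ has the children $\mathcal C(z,u)$ of one action. Its set of leaves is $\mathcal L(h)$. Let $P(w\mid y)$ be the product of the probabilities on the path from $y$ to $w$. These products sum to $1$ over $\mathcal L(h)$, and we write $P(w)=P(w\mid z_0)$. An $F$-descent is now a tree policy whose actions attain the maximum in (4) and whose leaves are leaves of the planning tree.

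As in [3, 4], define the contribution of a node and the uncertainty of a tree policy from the root by

$$c(z)=P(z)\frac{\gamma^{d(z)}}{1-\gamma},\qquad \delta(h)=\sum_{z\in\mathcal L(h)}c(z).$$

The impact $\alpha(z)$ is the supremum of $\delta(h)$ over all tree policies from the root in which $z$ is a leaf of largest contribution.

OPMDP⁺ performs the two steps above with (4) in place of (3). At each iteration it builds a $\hat b$-descent $h^\dagger$ from the root and expands a leaf $z^\dagger\in\mathcal L(h^\dagger)$ of largest contribution.

## 3. Regret of Optimistic Planning with Learned Values

The proofs rest on one observation: **on each tree $\mathcal T_{i-1}$, the current $\hat b$, the final $l$, and $V^*$ are all Bellman functions.** For $\hat b$ this is the definition, and for $V^*$ it is (1), which applies on $\mathcal T_n$ as well. For $l$ it holds because an inner node of $\mathcal T_{i-1}$ has the same children in $\mathcal T_n$.

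### 3.1. Analysis in the Deterministic Case

**Lemma 1.** *Let $F$ and $G$ be Bellman functions on the same tree. If an $F$-descent from $y$ reaches the leaf $w$ in $m$ steps, then*

$$(F-G)(y)\le\gamma^m\,(F-G)(w).$$

*Proof:* At each step $z\to z'$ of the descent, $F(z)=r(z')+\gamma F(z')$ and $G(z)\ge r(z')+\gamma G(z')$. Subtracting gives $(F-G)(z)\le\gamma(F-G)(z')$. Apply this $m$ times. ■

The main result follows.

**Theorem 1** ([4, Theorem 1]). *Let $d^+_{\max}$ be the largest depth of a node expanded by OPD⁺. Then*

$$\mathcal R(x_0)\le\varepsilon+\min_{z\text{ expanded}}\gamma^{d(z)}\hat V(z)\le\varepsilon+\frac{\gamma^{d^+_{\max}}}{1-\gamma}.$$

*Proof:* Fix an expanded node $z$, and let $\mathcal T$ and $\hat b$ be the tree and b-values from which it was selected. Let $z_1$ be the child of the root under $u_0$. Then $l(z_0)=r(z_1)+\gamma l(z_1)$ and $Q^*(x_0,u_0)=r(z_1)+\gamma V^*(z_1)$, so

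$$\mathcal R(x_0)=(V^*-\hat b)(z_0)+(\hat b-l)(z_0)+\gamma\,(l-V^*)(z_1). \tag{5}$$

Apply Lemma 1 to each term, on $\mathcal T$ for the first two and on $\mathcal T_n$ for the third.

- The first is at most $\varepsilon$, because $V^*-\hat b=V^*-\hat V\le\varepsilon$ at the leaves of $\mathcal T$.
- The second is at most $\gamma^{d(z)}\hat V(z)$, because the algorithm's own $\hat b$-descent ends at $z$, where $\hat b=\hat V$ and $l\ge0$.
- The third is at most $0$, because $l=0\le V^*$ at the leaves of $\mathcal T_n$.

This proves the first inequality. For the second, take a deepest expanded node and use $\hat V\le\frac1{1-\gamma}$. ■

*Remarks:* Only underestimation by $\hat V$ enters the bound. If $\hat V\ge V^*$, one may take $\varepsilon=0$ however inaccurate $\hat V$ is. In particular, $\hat V\equiv\frac1{1-\gamma}$ gives the depth bound for the original OPD [2] as a special case. □

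We now compare with the earlier arguments. The proof in [4] introduces partial returns and approximate upper bounds for action sequences, and combines five facts:

1. The leaf selected recursively maximizes the sequence upper bound over all leaves.
2. The returned action starts a leaf sequence of largest partial return.
3. This largest partial return does not decrease as the tree grows.
4. A partial return is at most the $Q^*$-value of its first action.
5. Some leaf lies on an optimal infinite sequence, and its upper bound is at least $V^*(x_0)-\varepsilon$.

The proof above needs none of these statements, nor the sequence quantities they involve. It uses the two selection rules in the local form in which the algorithm applies them. It also avoids tracking the growth of the tree, because the final $l$ already satisfies (3) on every earlier tree.

For the original OPD there is another short route, which first shows that the returned action leads to a deepest expanded node; see [2] and the adaptation in [9, Appendix A.2]. That property fails for OPD⁺, even when $\hat V=V^*$. To see this, take $n\ge2$ and two actions. Starting with the first action yields $n$ rewards of $0$ and then rewards of $1$ forever, whatever is done later. Starting with the second yields one reward $\eta\in(0,\gamma^n)$ and then zeros. Since $\hat b=V^*$, every expansion after the root lies under the first action. The tree has depth at most $n$, so it shows no positive reward under that action, and the second action is returned.

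### 3.2. Stochastic Case

The only change is that the value at a child becomes an average over children.

**Lemma 2.** *Let $F$ and $G$ satisfy (4) on the same tree, and let $h$ be an $F$-descent from $y$. Then*

$$(F-G)(y)\le\sum_{w\in\mathcal L(h)}P(w\mid y)\,\gamma^{d(w)-d(y)}\,(F-G)(w).$$

*Proof:* Let $u$ be the action of $h$ at an inner node $z$. In (4), $F(z)$ equals its sum for $u$, and $G(z)$ is at least its sum for $u$. Subtracting gives

$$(F-G)(z)\le\gamma\sum_{z'\in\mathcal C(z,u)}p(z')\,(F-G)(z').$$

Starting at $y$, substitute this inequality until only leaves remain. ■

**Theorem 2** ([4, Theorem 2]). *Let $\alpha_{\min}$ be the smallest impact of a node expanded by OPMDP⁺. Then*

$$\mathcal R(x_0)\le\varepsilon+\alpha_{\min}.$$

*Proof:* Fix an iteration, with tree $\mathcal T$, b-values $\hat b$, descent $h^\dagger$ and selected leaf $z^\dagger$. By (1) and the choice of $u_0$,

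$$\mathcal R(x_0)=(V^*-\hat b)(z_0)+(\hat b-l)(z_0)+\gamma\sum_{z'\in\mathcal C(z_0,u_0)}p(z')\,(l-V^*)(z').$$

Apply Lemma 2, whose weights are nonnegative and sum to at most $1$. The first term is at most $\varepsilon$, by (2) at the leaves of $\mathcal T$. The third is at most $0$, since $l=0\le V^*$ at the leaves of $\mathcal T_n$. For the second, use the descent $h^\dagger$ and $l\ge0$. Together these give

$$\mathcal R(x_0)\le\varepsilon+\sum_{w\in\mathcal L(h^\dagger)}P(w)\gamma^{d(w)}\hat V(w)\le\varepsilon+\delta(h^\dagger)\le\varepsilon+\alpha(z^\dagger). \tag{6}$$

The middle inequality uses $\hat V\le\frac1{1-\gamma}$. The last holds because $z^\dagger$ is a leaf of largest contribution in $h^\dagger$. Minimizing over the iterations completes the proof. ■

*Remarks:* The first inequality in (6) retains the learned values, so it can be sharper than the stochastic bound stated in [4]. For deterministic transitions, it reduces to the first bound of Theorem 1. It does not depend on which leaf is expanded, since the expansion rule enters only in the last step of (6). □

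## 4. Conclusions and Future Work

Both regret theorems of [4] follow by writing the regret as three differences of Bellman functions and bounding each difference at the leaves. The proofs hold for every budget and tie-breaking rule, keep the original constants, and need only a one-sided error bound.

As in [4], the results concern a single call of the planner with a given $\hat V$. A natural next question is whether the same comparison can control the error (2) when $\hat V$ is relearned between calls.
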